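# How Many Dimensions Does the Low Rank Kernel Density Estimator Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Dai estimate a density by applying a sequence of truncated singular value decompositions to its empirical kernel embedding. They left open whether this provably improves on the ordinary kernel density estimator, whose integrated squared error is of order $n^{-4/(d+4)}$. We answer the question for the Gaussian kernel, the caterpillar tree and fixed $d\ge4$. For every finite mixture of spherical Gaussians with a common variance, the best error with true or slowly growing ranks is $n^{-4/(d+1)+o(1)}$. If the ranks may be arbitrary and differ between edges, it is $n^{-4/(\lceil d/2\rceil+3)+o(1)}$. The lower bounds hold even when an oracle chooses the bandwidth and the ranks. The upper bounds hold for all low rank densities with two square integrable derivatives and bounded marginals.

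## 1 Introduction

Latent variables make a multivariate density low rank, and a low rank density is described by finitely many functions of one variable. One may therefore hope to estimate it at a one dimensional rate. Song and Dai [1] proposed a natural method: form the empirical kernel embedding, truncate its reshapings one after another, and evaluate the result. The truncation procedure is the tensor train SVD [2], carried out with kernel matrices.

However, the guarantee in [1] bounds the estimation error by a multiple of the error of the untruncated embedding. It cannot show any advantage over the ordinary kernel density estimator (KDE), and the authors list a sharper analysis as an open problem. We determine how far such an analysis can go (Table 1).

**Table 1:** The exponent $D$ in the best integrated squared error $n^{-4/D+o(1)}$. The kernel is Gaussian, $d\ge4$ is fixed, and the target is any finite mixture of spherical Gaussians with a common variance.

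| Estimator | $D$ | $d=4$ | $d=10$ | $d=20$ |
|---|---|---|---|---|
| Ordinary KDE (classical) | $d+4$ | 8 | 14 | 24 |
| Low rank KDE, true or slowly growing ranks | $d+1$ | 5 | 11 | 21 |
| Low rank KDE, best rank on each edge | $\lceil d/2\rceil+3$ | 5 | 8 | 13 |

To see where the exponents come from, take the standard normal density, which has rank one, and let $h$ be the bandwidth. The first SVD diagonalizes a double sum over the sample. The diagonal terms of this sum act like multiplication by the marginal density, with strength $1/(nh^{d-1})$, and tilt the leading singular vector toward the mode. Balancing the tilt against the smoothing bias $h^2$ gives $h=n^{-1/(d+1)}$. Postponing truncation to the $\ell$-th edge reduces the tilt to $1/(nh^{d-\ell})$, but raises the variance to $1/(nh^\ell)$. Thus the true ranks save three dimensions, and the best ranks save about half of them.

The diagonal bias of a single SVD under heteroskedastic noise is known from Florescu and Perkins [3] and Zhang, Cai and Wu [4]. The latter prove a worst case lower bound for the SVD at the true rank. Zhou et al. [5] analyze tensor train estimation under additive noise. For densities, Hur et al. [6] and Peng et al. [7, 8] identify the large variance of the empirical tensor as the obstacle, and sketch or reweight it before truncating. One dimensional rates for other low rank estimators appear in [7, 9, 10]. To our knowledge, none of these works gives the rate of the estimator in [1], or a lower bound for it that is uniform over ranks and bandwidths.

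This uniformity is our main technical contribution. Large ranks retain many data dependent noise directions, and we must rule out that these cancel the bias. We do so by looking in the tail of one coordinate. Where the density has height $\varepsilon$, sampling noise, signal and tilt have relative sizes $\varepsilon^{1/2}$, $\varepsilon$ and at most $\varepsilon^2$, which separates them.

Sections 2 and 3 describe the embedding and the estimator. Section 4 states the results, and the appendices contain the proofs.

## 2 Kernel Embeddings as Square Integrable Tensors

Let $X^1,X^2,\dots$ be i.i.d. with density $p$ on $\mathbb R^d$, where $d\ge4$ is fixed. Write $\gamma_s$ for the $N(0,s)$ density. As in the experiments of [1], all variables use the kernel $k(x,x')=\gamma_{h^2}(x-x')$. We set
$$m=k(x,x)=(\sqrt{2\pi}\,h)^{-1}.$$

We realize the feature map as $\phi(x)=\gamma_{h^2/2}(\cdot-x)\in L^2(\mathbb R)$, and use tensor products for vector arguments. Let $G$ denote convolution with $\gamma_{h^2/2}$ in every variable of its argument. It is a self-adjoint contraction, and $\langle f,\phi(x)\rangle=Gf(x)$. The embedding, the empirical embedding and the noise are
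$$\mathcal C=Gp,\qquad \bar{\mathcal C}=\frac1n\sum_{i=1}^n\phi(X^i),\qquad E=\bar{\mathcal C}-\mathcal C .$$

The generalized Frobenius norm $\|\cdot\|_\bullet$ of [1] is now the $L^2$ norm. *At cut $j$*, a function of $d$ variables is read as an operator from $L^2(\mathbb R^{d-j})$ to $L^2(\mathbb R^j)$. The symbol $\|\cdot\|$ denotes the norm of a vector or the operator norm, and $\sigma_i$ denotes the $i$-th singular value.

## 3 Low Rank Decomposition and Density Estimation

Fix ranks $r_1,\dots,r_{d-1}$. They are equal in the main text of [1], and its footnote allows them to differ. Start from $\widehat{\mathcal C}_0=\bar{\mathcal C}$. At step $j$:

1. Let $Y_j$ be $\widehat{\mathcal C}_{j-1}$ at cut $j$.
2. Let $P_j$ project onto its $r_j$ leading left singular vectors, omitting those with singular value zero and breaking ties arbitrarily.
3. Set $\widehat{\mathcal C}_j=P_jY_j$.

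The output is $\widehat{\mathcal C}=\widehat{\mathcal C}_{d-1}$, and the *low rank KDE* is
$$\widehat p(x)=\langle\widehat{\mathcal C},\phi(x)\rangle=G\widehat{\mathcal C}(x).$$
This is Algorithm 1 of [1] applied to $\bar{\mathcal C}$, which is the computation kernelized in its Section 6.

Put $R_j=P_{j-1}\otimes I$, with $R_1=I$. By induction,
$$Y_j=R_j\bar{\mathcal C},\qquad \operatorname{range}P_j\subset\operatorname{range}R_j .$$
Each truncation can also be performed by projecting onto right singular vectors. Hence, for $i\ge j$,
$$\widehat{\mathcal C}_i=Y_jT=P_jY_jT\ \text{ at cut } j,\quad\text{for some }T\text{ with }\|T\|\le1. \tag{1}$$

We consider two classes of densities.

- $\mathcal P$ consists of the bounded densities in the Sobolev space $H^2(\mathbb R^d)$ that have bounded marginals on every subset of variables and finite rank $\rho_j$ at each cut $j$.
- $\mathcal G\subset\mathcal P$ consists of the finite Gaussian mixtures whose components share one covariance matrix, a multiple of the identity.

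The class $\mathcal G$ contains the standard normal and every finite state hidden Markov model with Gaussian emissions of a common variance. The latent tree model is correctly specified for all its members.

## 4 Performance Limits

The first result is the lower bound (proved in Appendix C).

**Theorem 1** *Let $d\ge4$ and $p\in\mathcal G$. Almost surely, as $n\to\infty$,*
$$\inf_{h>0}\ \inf_{r:\ r_1\le n^{1/(d+1)}}\|\widehat p-p\|_\bullet^2\ \ge\ n^{-4/(d+1)-o(1)}, \tag{2}$$
$$\inf_{h>0}\ \inf_{r}\|\widehat p-p\|_\bullet^2\ \ge\ n^{-4/(\lceil d/2\rceil+3)-o(1)}. \tag{3}$$

The infima are taken after the sample is seen, so they cover cross-validation and every other tuning rule. Since $\mathcal G$ is closed under permuting coordinates, choosing the order of the variables does not help either. Both exponents are attained (Appendix B).

**Theorem 2** *Let $d\ge4$, $p\in\mathcal P$ and $1\le\ell<d/2$. Put $D=\max(\ell+4,\ d-\ell+2)$ and $h=n^{-1/D}$. Take $r_j=n$ for $j<\ell$ and $r_j=\rho_j$ for $j\ge\ell$. Then $\|\widehat p-p\|_\bullet^2=O_P(n^{-4/D})$.*

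The choice $\ell=1$ uses the true ranks and gives $D=d+1$. The choice $\ell=\lceil d/2\rceil-1$ gives $D=\lceil d/2\rceil+3$. On $\mathcal G$, the low rank KDE therefore beats the ordinary KDE for every $d\ge4$, and reaches the one dimensional rate $n^{-4/5}$ at $d=4$ but at no larger $d$. For $d\ge6$, the true ranks are polynomially suboptimal.

A rank restriction is needed in (2) even when all ranks must be equal.

**Theorem 3** *Let $d\ge10$, $p\in\mathcal G$ and $\kappa=\lfloor(\lfloor d/2\rfloor-3)/2\rfloor$. Take $h=n^{-1/(d+1-\kappa)}$ and all ranks equal to $\lceil m^\kappa\log^{3\kappa}n\rceil$. Then almost surely $\|\widehat p-p\|_\bullet^2\le n^{-4/(d+1-\kappa)+o(1)}$.*

The function $\widehat{\mathcal C}$ is itself the tensor train SVD of an ordinary KDE with bandwidth $h/\sqrt2$. Our proofs also give all three theorems with $\widehat{\mathcal C}$ in place of $\widehat p$.

## 5 Discussion and Conclusion

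We have found the rate exponents of the low rank KDE on $\mathcal G$, for small ranks and for unrestricted ranks. Three points deserve comment.

First, the obstruction belongs to the algorithm, and the sketching idea of [6, 7] removes it. Split the sample into $d$ parts with embeddings $\bar{\mathcal C}^{(j)}$, and take $h=n^{-1/5}$. Compute $P_j$, at rank $\rho_j$, from $R_j\bar{\mathcal C}^{(j)}G_1$, where $G_1$ is $G$ at bandwidth one. By independence, the noise in this operator has Frobenius norm $O_P(\sqrt{m/n})$. Lemma 5 and induction give the same bound for $\|(I-P_j)\mathcal C\|_\bullet$. Hence $GP_{d-1}\bar{\mathcal C}^{(d)}$ has squared error $O_P(n^{-4/5})$ for every $p\in\mathcal P$.

Second, we have not determined the exponent when the ranks are equal and arbitrarily large. For large $d$, Theorems 1 and 3 place it between $d/2+O(1)$ and $3d/4+O(1)$.

Third, the lower bounds use Gaussian tails and lose a factor $n^{o(1)}$. Whether they hold for every member of $\mathcal P$ remains open.

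# A Bounding Sampling Noise

We write

- $x\lesssim y$ if $x\le Cy$, with $C$ depending only on $p$ and $d$;
- $x\prec y$ if $x\le n^{o(1)}y$;
- $x\ll y$ if $x\le n^{-c}y$ for some $c>0$ and all large $n$.

A quantity is *negligible* if it is eventually smaller than every power of $n$.

At cut $j$, let $a=\phi(X_{1:j})$ and $b=\phi(X_{j+1:d})$. Then $\mathcal C=\mathbb E\,ab^\top$, $\|a\|^2=m^j$ and $\|b\|^2=m^{d-j}$. Let $p_j$ be the density of $X_{1:j}$, acting by multiplication, with $p_0=1$. Define
$$M_j=\mathbb E\,aa^\top=Gp_jG,\qquad \tau_j=\frac{m^{d-j}}n,\qquad \nu_j=\sqrt{\frac{m^j}n},\qquad s_j=\tau_j+\nu_j^2+\frac{m^d}{n^2}.$$
Since the marginals are bounded, $M_j$ and $\mathbb E\,bb^\top$ have norm $\lesssim1$.

Let $U,V$ be isometries from $\mathbb R^{\rho_j}$ onto the column and row spaces of $\mathcal C$, and let $\xi=EV$. For $h\le1$, the operators $G$ and $G^2$ are uniformly bounded below on any fixed finite dimensional space. So the nonzero singular values of $\mathcal C$ are of order one. Moreover, each unit vector in its row or column space equals $Gv_0$, where $v_0$ lies in the corresponding space of $p$ and has norm of order one.

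For $p\in\mathcal G$ we rescale so that the component covariance is $I$. Given a rational $\alpha\in(0,1/2)$, put
$$\varepsilon=n^{-\alpha},\quad t=\sqrt{2\alpha\log n},\quad \chi=1\{x_j\ge t\},\quad\chi'=1\{x_j\ge t-1\},\quad K=p_{j-1}^{1/2}G .$$
The last three are operators on $L^2(\mathbb R^j)$.

**Lemma 4** *Almost surely, the following hold uniformly in $n^{-4}\le h\le1$, at every cut $j$ and for every such $\alpha$. For $p\in\mathcal P$:*

*(a) $\|E\|^2\prec s_j$.*

*(b) If $j<d/2$ and $m^j\le n$, then $\|EE^\top-\tau_jM_j\|\prec\tau_j(m^{j-d/2}+\nu_j)$.*

*For $p\in\mathcal G$, in addition:*

*(c) $\|U^\top\xi\|\prec n^{-1/2}$ and $\|\xi\|\prec\nu_j$.*

*(d) If $m\ge n^{2\alpha}$, then $\varepsilon^{1/2}\nu_j\|c\|\prec\|\chi K\xi c\|$ for all $c\in\mathbb R^{\rho_j}$.*

*(e) The number of $i\le n$ with $X^i_j\ge t-1$ is $\prec\varepsilon n$.*

*(f) $\bar{\mathcal C}$ is within negligible distance of $\mathcal W^{\otimes d}$, for a subspace $\mathcal W\subset L^2(\mathbb R)$ of dimension $\lesssim m\log^2n$.*

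**Proof** We use two inequalities for independent centered $Z_i$ with $\|Z_i\|\le L$. In both, $x\ge1$ and $C$ is universal.

*Bernstein* [11, Theorem 7.3.1; 12]. Suppose the $Z_i$ are operators, $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$, and $\sum\mathbb E\|Z_i\|_\bullet^2\le qv$ with $q\ge1$. Then
$$\Pr\Big(\Big\|\sum Z_i\Big\|>C(\sqrt{vx}+Lx)\Big)\le Cqe^{-x}.$$

*Talagrand* [13]. Suppose the $Z_i$ are Hilbert space vectors and $\|\sum\mathbb EZ_iZ_i^\top\|\le v$. Then $Z=\|\sum Z_i\|$ satisfies
$$\Pr\Big(|Z-\mathbb EZ|>C\big(\sqrt{(v+L\,\mathbb EZ)x}+Lx\big)\Big)\le2e^{-x}.$$

We take $x=\log^2n$. In every use $q\le n^{O(1)}$, so the failure probabilities are negligible. The quantities in (a)–(d) are $n^{O(1)}$-Lipschitz in $h$ and in the vector $v_0$ representing $Vc$. By a polynomial size net and Borel–Cantelli, it suffices to treat fixed $h$ and $c$.

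(a) Apply Bernstein with $v\lesssim\tau_j+\nu_j^2$ and $L\lesssim m^{d/2}/n$.

(b) Let $Z_i=a_ib_i^\top-\mathcal C$. Then $\|Z_iZ_i^\top-m^{d-j}a_ia_i^\top\|\lesssim m^{d/2}$, and Bernstein gives $\|n^{-1}\sum a_ia_i^\top-M_j\|\prec\nu_j$. This handles the diagonal terms of $EE^\top$.

By the usual decoupling identity [14, Section 6.1], the off-diagonal part is four times the average of $E_AE_{A^c}^\top$ over subsets $A\subset\{1,\dots,n\}$, where $E_A=n^{-1}\sum_{i\in A}Z_i$. Fix $A$ and put $F=E_{A^c}$. As in (a), $\|F\|^2\prec\tau_j$. For each fixed $y$ we have $|\langle b,\phi(y)\rangle|\le m^{d-j}$ and $\mathbb E\langle b,\phi(y)\rangle^2\lesssim m^{d-j}$. So Bernstein gives
$$\|F\phi(y)\|\prec\beta:=\sqrt{m^d/n}+m^{j/2}\tau_j .$$

Condition on $F$. By Fubini, outside an event of negligible probability, this bound on $\|Fb_i\|$ fails with negligible conditional probability for $i\in A$. We may therefore truncate the summands $a_i(Fb_i)^\top$ at that bound, changing their means negligibly. Bernstein now applies with $v\prec(\beta^2+m^j\tau_j)/n\lesssim\beta^2/n$ and $L\prec m^{j/2}\beta/n\le\beta/\sqrt n$. It gives
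$$\|E_AF^\top\|\prec\beta/\sqrt n=\tau_j(m^{j-d/2}+\nu_j).$$
By Markov's inequality, this holds for all but a negligible fraction of the sets $A$, outside an event of negligible probability. The remaining terms are each at most $n^{O(1)}$.

(c) For a unit vector $v$ in the row or column space of $\mathcal C$, the function $Gv=G^2v_0$ is uniformly bounded. So the entries of $U^\top\xi$ are averages of bounded centered variables, and the columns of $\xi$ are averages of centered vectors of norm $\lesssim m^{j/2}$. Apply Bernstein.

(d) Let $\|c\|=1$ and $\omega=(GVc)(X_{j+1:d})$. Then $\chi K\xi c$ is a centered average of copies of $\omega\chi Ka$. We have $|\omega|\lesssim1$. We also have $\mathbb E\omega^2\gtrsim1$, by positivity of $p$ and compactness in $h\in[0,1]$ and $v_0$. Hence $\omega^2$ has mean $\gtrsim1$ under some mixture component.

Under that component the coordinates are independent, and $X_j\ge t$ has probability $\varepsilon n^{o(1)}$. Since $k(x,x')^2=2^{-1/2}m\gamma_{h^2/2}(x-x')$, we get $\varepsilon m^j\prec\mathbb E\|\omega\chi Ka\|^2$. The mean of $\omega\chi Ka$ has norm $\lesssim1$. Thus $Z=\|\chi K\xi c\|$ satisfies $\varepsilon\nu_j^2\prec\mathbb EZ^2$. Talagrand's inequality applies with $v\lesssim1/n$ and $L^2\lesssim\nu_j^2/n$. Both are $\ll\mathbb EZ^2$, so $Z=(1+o(1))(\mathbb EZ^2)^{1/2}$ outside an event of negligible probability.

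(e) This is the Chernoff bound.

(f) Eventually all sample coordinates lie in $[-\log n,\log n]$. Let $\mathcal W$ be spanned by the derivatives of $x\mapsto\phi(x)$ of order below $l=\lceil\log n\rceil$, at the multiples of $h$ in this interval. Since $\|\partial^l\phi\|^2=m(2l-1)!!\,h^{-2l}$, the Taylor remainder is at most $(m2^l/l!)^{1/2}$, which is negligible. ∎

# B Bounding the Error from Above

We need a second order perturbation bound, in the spirit of [15].

**Lemma 5** *Let $Y=A+N$, where $A$ has rank $\rho$, right singular vectors $V$ and $\sigma_\rho(A)\ge\lambda\ge2\|N\|$. Let $P$ project onto the $r\ge\rho$ leading left singular vectors of $Y$. Then*
$$\|(I-P)A\|_\bullet\le\|NV\|_\bullet+4\sqrt\rho\,\|N\|^2/\lambda .$$

**Proof** Put $y=YV$. Then $\sigma_\rho(y)\ge\lambda/2$ and $YY^\top=yy^\top+N(I-VV^\top)N^\top$. Also $\|(I-P)YY^\top\|=\sigma_{r+1}(Y)^2\le\|N\|^2$. So $\|(I-P)yy^\top\|\le2\|N\|^2$, and hence $\|(I-P)y\|\le4\|N\|^2/\lambda$. Finally, $A=(y-NV)V^\top$. ∎

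Let $e_j=\|(I-P_j)\mathcal C\|_\bullet$, where projectors are extended by the identity on later variables. Since $p\in H^2$, both $Gp$ and $G^2p$ are within $O(h^2)$ of $p$. So $\widehat p$ and $\widehat{\mathcal C}$ both have error at most
$$e_{d-1}+\|P_{d-1}E\|_\bullet+O(h^2). \tag{4}$$

**Proof of Theorem 2** The choice of $D$ gives $\tau_\ell+\nu_\ell\lesssim h^2$. Let $P_j^\circ$ project onto the column space of $\mathcal C$ at cut $j$, and write $V_j$ for $V$ at that cut. Taking second moments and using the bounded marginals gives
$$\|EV_\ell\|_\bullet=O_P(\nu_\ell),\qquad\|P^\circ_{j-1}EV_j\|_\bullet=O_P(\nu_1),\qquad\|P_{d-1}^\circ E\|_\bullet=O_P(\nu_1).$$

Nothing is discarded before step $\ell$, so $Y_\ell=\mathcal C+E$. At that cut $\|E\|^2\lesssim\tau_\ell$ by Lemma 4(b). Hence $\|P_\ell E\|_\bullet\lesssim h$, and Lemma 5 gives $e_\ell=O_P(h^2)$.

Suppose $j\ge\ell$ and $e_j=O_P(h^2)$. Since $\|(I-P_j)P_j^\circ\|\lesssim e_j$ and $\operatorname{rank}P_j\le\rho_j$, we have $\|P_j-P_j^\circ\|=O_P(h^2)$. Both families of projectors are nested, so
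$$P_jE-P_j^\circ E=(P_j-P_j^\circ)P_\ell E+P_j^\circ(P_\ell-P_\ell^\circ)E .$$
The right side has Frobenius norm $O_P(h^3)$.

If $j<d-1$, the perturbation at the next step is $N=P_jE-(I-P_j)\mathcal C$. It satisfies $\|N\|_\bullet=O_P(h)$ and $\|NV_{j+1}\|_\bullet=O_P(h^2)$, so Lemma 5 gives $e_{j+1}=O_P(h^2)$. At $j=d-1$, the last display gives $\|P_{d-1}E\|_\bullet=O_P(h^2)$. Now use (4). ∎

**Proof of Theorem 3** Let $J=\lceil d/2\rceil$. The choice of $\kappa$ gives $\tau_{\kappa+1}\lesssim h^2$ and $m^{\kappa+J}/n\lesssim h^4$. By Lemma 4(f), the first $\kappa$ steps discard a negligible amount, so $Y_{\kappa+1}$ is negligibly close to $\mathcal C+E$.

For $\kappa<j\le J$, Lemma 4(a,c) gives $\|E\|^2+\|\xi\|\prec h^2$ at cut $j$. Lemma 5 and induction give $e_J\prec h^2$. Also $\|P_JE\|_\bullet^2\prec m^\kappa s_J\prec h^4$. At each later step the perturbation has Frobenius norm at most $e_{j-1}+\|P_JE\|_\bullet$, so Lemma 5 gives $e_j\prec h^2$. Now use (4). ∎

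# C Bounding the Error from Below

Fix $p\in\mathcal G$ and a sample sequence for which Lemma 4 holds. Put $J=\lceil d/2\rceil$. Let $D=d+1$ when proving (2), and $D=J+3$ when proving (3). In both cases $D\ge J+3\ge5$.

Suppose the claimed bound fails. Then, along a sequence of $n$, there are admissible bandwidths and ranks such that
$$\eta_0:=\|\widehat f-p\|_\bullet\ll n^{-2/D},$$
where $\widehat f$ is $\widehat p$ or $\widehat{\mathcal C}$.

Given sequences $x\ge0$ and $y>0$, some subsequence satisfies $x\ll y$ or $y\prec x$. We pass to such subsequences finitely many times. In particular, we may assume that each step $j$ is either

- *light*, meaning $\sigma_{r_j+1}(Y_j)^2\ll s_j$, or
- *heavy*, meaning $s_j\prec\sigma_{r_j+1}(Y_j)^2$.

We will show that accuracy forces the early steps to be light, and that too much noise then survives.

**Lemma 6** *We have $h\ge n^{-3}$, $m\gg n^{1/D}$ and $\eta:=\|G(\widehat{\mathcal C}-\mathcal C)\|_\bullet\ll n^{-2/D}$.*

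**Proof** Write $\widehat{\mathcal C}=n^{-1}\sum_iP_{d-1}\phi(X^i_{1:d-1})\otimes\phi(X_d^i)$. Suppose $h<n^{-3}$. The values of $x_d$ within $\sqrt h$ of some $X_d^i$ have measure at most $2n^{-1/2}$. Outside this set, $\widehat f$ has norm $\lesssim m^{d/2}e^{-c/h}\to0$. Then $\eta_0\ge\|p\|_\bullet-o(1)$, a contradiction.

Now use operator norms at cut $J$. By (1), $\|p\|-\eta_0\le\|\widehat f\|\le\|\bar{\mathcal C}\|$. Also
$$\|\bar{\mathcal C}\|^2\le\|\mathcal CV+\xi\|^2+\|E\|^2\le\|\mathcal C\|^2+2\|\mathcal C\|\|U^\top\xi\|+2\|E\|^2 .$$
On the finite dimensional column space of $p$, Plancherel's identity gives $\|f\|^2-\|Gf\|^2\gtrsim\min(h^2,1)\|f\|^2$. Hence $\|p\|^2-\|\mathcal C\|^2\gtrsim\min(h^2,1)$, and
$$\min(h^2,1)\lesssim\eta_0+\|U^\top\xi\|+\|E\|^2 .$$

For $h\ge1$, $\|E\|$ is at most its value at $h=1$, which tends to zero. So $h<1$, and Lemma 4 gives $h^2\prec\eta_0+n^{-1/2}+s_J$. If $m\prec n^{1/D}$, then $s_J\prec n^{-3/D}$, so the right side is $\ll n^{-2/D}\prec h^2$. This is impossible, and therefore $m\gg n^{1/D}$. Finally, $\eta\le\eta_0+O(h^2)$. ∎

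Fix a cut $j$ and write $M,R,Y$ for $M_j,R_j,Y_j$. Let $\Theta$ be the set of $j$-th coordinates of the mixture means. Define
$$\mathcal S=L^2(\mathbb R^{j-1})\otimes\operatorname{span}\{G\gamma_1(\cdot-\theta):\theta\in\Theta\}.$$
Since $R$ does not act on the $j$-th variable, $\mathcal S$ contains the ranges of both $\mathcal C$ and $R\mathcal C$, whatever the earlier steps have done.

We have $p_j(x)\le p_{j-1}(x_{1:j-1})\max_\theta\gamma_1(x_j-\theta)$. Together with Cauchy–Schwarz applied to $\mathcal C=\mathbb E\,ab^\top$, this gives
$$\|\mathcal C^\top f\|\lesssim\|M^{1/2}f\|\lesssim\|Kf\|\lesssim\|Gf\|. \tag{5}$$

**Lemma 7** *For each fixed $\alpha$, every $g\in\mathcal S$ and every $f$,*
$$\varepsilon\|Kg\|\prec\|\chi Kg\|\le\|\chi'Kg\|\prec\varepsilon\|Kg\|, \tag{6}$$
$$\|\chi'KMf\|\prec\varepsilon\|f\|,\qquad\|\chi KMf\|\prec\varepsilon\|\chi'Kf\|+\varepsilon^2\|f\|. \tag{7}$$
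*Moreover, if $\Lambda=\|\zeta\|+\nu_j\|c\|$ and $\|K(M\zeta+\xi c+g)\|\ll\Lambda$, then $\nu_j\|c\|\ll\Lambda$.*

**Proof** For fixed $x_{1:j-1}$, the function $Kg$ has the form $\sum_\theta c_\theta\gamma_{1+h^2}(x_j-\theta)$. Its norm in $x_j$ is comparable to that of $(c_\theta)$, which gives the upper bound in (6). At $x_j=t+y$ with $y\in[0,1]$, it equals
$$e^{-(t+y)^2/(2+2h^2)}\sum_\theta c_\theta\beta_\theta\,e^{\theta y/(1+h^2)},$$
where $\beta_\theta=n^{o(1)}$ does not depend on $y$. The prefactor is $\varepsilon n^{o(1)}$, and the exponentials are uniformly linearly independent on $[0,1]$. This gives the lower bound.

For (7), write $KMf=p_{j-1}^{1/2}G^2(p_jGf)$. On $\{x_j\ge t-2\}$ we have $|p_jGf|\prec\varepsilon|Kf|$ pointwise. Since $h\ll1$, the part of $G^2$ that moves $x_j$ by more than one has negligible norm. Both bounds follow.

For the last claim, note that $\|Kg\|\prec\Lambda$ by the triangle inequality and Lemma 4(c). Choose $\alpha$ so small that $m\ge n^{2\alpha}$ and $\|K(M\zeta+\xi c+g)\|\le\varepsilon\Lambda$. Then Lemma 4(d), (6) and (7) give
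$$\varepsilon^{1/2}\nu_j\|c\|\prec\|\chi K\xi c\|\le\varepsilon\Lambda+\|\chi KM\zeta\|+\|\chi Kg\|\prec\varepsilon\Lambda .\qquad∎$$

Call cut $j$ *intact* if all earlier steps are light and $\|K(I-R)\|\ll1$. Cut 1 is intact. At an intact cut, (5) gives
$$\|(I-R)\mathcal C\|+\|(I-R)M^{1/2}\|\ll1. \tag{8}$$

In the next two lemmas, $u,v$ are leading left and right singular vectors of $\mathcal C$ at cut $j$, and $w=\widehat{\mathcal C}v$. Since $v=Gv_0$ with $\|v_0\|\lesssim1$,
$$\|G(w-\mathcal Cv)\|\lesssim\eta,\qquad\text{and hence }\|w\|\gtrsim1. \tag{9}$$

**Lemma 8** *Suppose $j<d/2$, cut $j$ is intact, $m^j\ll n$ and $\eta\ll\min(1,\tau_j)+\nu_j$. Then step $j$ is light, $\|M_j^{1/2}(I-P_j)\|\ll1$, and cut $j+1$ is intact.*

**Proof** We have
$$YY^\top=yy^\top+\tau_jH,\qquad y=R(\mathcal CV+\xi),\qquad H=\tau_j^{-1}R(EE^\top-\xi\xi^\top)R .$$
By Lemma 4(b,c) and (8), $\|H-M\|\ll1$ and $\|y-\mathcal CV\|\ll1$. In particular, the singular values of $y$ are of order one.

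Suppose the step is heavy. For $f\in\operatorname{range}P_j$, set $f'=\tau_j(YY^\top)^{-1}f$, with the inverse taken on that range. Then
$$f=Hf'+yc_f,\qquad f'\in\operatorname{range}P_j,\qquad\|f'\|+\|c_f\|\prec\|f\|, \tag{10}$$
where $c_f=y^\top f'/\tau_j$. The bound on $f'$ follows from heaviness, and the bound on $c_f$ follows from $yc_f=f-Hf'$.

By (1), we may apply (10) to $w$. Write $w=H\zeta+yc$ and $\Lambda=\|\zeta\|+\nu_j\|c\|$. Since $\|YY^\top\|\lesssim1+\tau_j$, we have $\|\zeta\|\gtrsim\min(1,\tau_j)$. Since $1\lesssim\|w\|\lesssim\|\zeta\|+\|c\|$ and $\nu_j\le1$, we also have $\Lambda\gtrsim\nu_j$. Thus $\eta\ll\Lambda$.

*The noise term.* We have
$$w-\mathcal Cv=H\zeta+R\xi c+g,\qquad g=R\mathcal CVc-\mathcal Cv\in\mathcal S .$$
By (9) and intactness, $\|K(M\zeta+\xi c+g)\|\ll\Lambda$. Lemma 7 gives $\nu_j\|c\|\ll\Lambda$, and therefore
$$\|\zeta\|\ge\Lambda/2,\qquad\|K(M\zeta+g)\|\ll\Lambda. \tag{11}$$

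*The signal term.* Apply (10) again, now to $\zeta$. This gives
$$\zeta=M\zeta'+\mathcal CVc'+\delta,\qquad\|\zeta'\|+\|c'\|\prec\Lambda,\qquad\|\delta\|\ll\Lambda. \tag{12}$$
Choose a new $\alpha$, so small that $\|\delta\|$ and $\|K(M\zeta+g)\|$ are at most $\varepsilon^2\Lambda$. By (12), (6) and the first part of (7), $\|\chi'K\zeta\|\prec\varepsilon\Lambda$. The second part of (7) then gives $\|\chi KM\zeta\|\prec\varepsilon^2\Lambda$. Consequently
$$\varepsilon\|Kg\|\prec\|\chi Kg\|\prec\varepsilon^2\Lambda,$$
so $\|Kg\|\ll\Lambda$.

*The tilt.* Now (11) and (5) give $\|M^{3/2}\zeta\|\ll\Lambda$. By Hölder's inequality in the spectral decomposition of $M$,
$$\|M^{1/2}\zeta\|\le\|M^{3/2}\zeta\|^{1/3}\|\zeta\|^{2/3}\ll\Lambda .$$
Take the inner product of (12) with $\zeta$ and use (5). The result is $\|\zeta\|^2\ll\Lambda^2$, which contradicts (11).

So the step is light. Here $s_j\lesssim\tau_j$ and $0\preceq\tau_jH\preceq YY^\top$. Hence $\|(I-P_j)H(I-P_j)\|\ll1$, and so $\|M^{1/2}(I-P_j)\|\ll1$. This last norm bounds the norm in the definition of intactness at cut $j+1$. ∎

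**Lemma 9** *It is impossible that cut $J$ is intact, $m^J\ll n$ and $\eta\ll\nu_J$.*

**Proof** Suppose all three hold. At this cut $\|E\|\prec\nu_J\ll1$. By (1), $w=Yz$ with $\|z\|\le1$, and (8) gives $\|w-\mathcal Cz\|\ll1$.

Since $u=Gu_0$ with $\|u_0\|\lesssim1$, (9) gives $\langle w,u\rangle=\|\mathcal C\|+O(\eta)$. Also $\langle\mathcal Cz,u\rangle=\|\mathcal C\|\langle z,v\rangle$. Hence $1-\langle z,v\rangle\ll1$, and so $\|z-v\|\ll1$.

Write $v=Vc$ with $\|c\|=1$. Then
$$w-\mathcal Cv=R\xi c+RE(z-v)+g,\qquad g=R\mathcal Cz-\mathcal Cv\in\mathcal S .$$
Thus $\|K(\xi c+g)\|\ll\nu_J$. Lemma 7 with $\zeta=0$ gives $\nu_J\ll\nu_J$, a contradiction. ∎

It remains to treat bandwidths so small that the sample leaves holes.

**Lemma 10** *No intact cut $j\le d-1$ satisfies $n\prec m^j$.*

**Proof** Suppose cut $j$ does. Choose $\alpha$ so small that $\eta+\|K(I-R)\|\ll\varepsilon$. Let $A$ consist of the points of $[0,1]^{j-1}\times[t,t+1]$ at distance at least $h\log n$ from every $X^i_{1:j}$. By Lemma 4(e), the removed volume is $\prec\varepsilon nh^j\prec\varepsilon$. So $A$ has volume at least $1/2$.

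Put $f=G1_A$. Each $\langle f,a_i\rangle=G^21_A(X^i_{1:j})$ is negligible, and hence so is $\bar{\mathcal C}^\top f$. Since $f=K^\top(p_{j-1}^{-1/2}1_A)$, we have $\|(I-R)f\|\ll\varepsilon$. Also $1\prec s_j$, so $\|\bar{\mathcal C}\|\prec s_j^{1/2}$. Therefore
$$\|Y_j^\top f\|\ll\varepsilon s_j^{1/2}. \tag{13}$$

*No step $l\ge j$ is heavy.* Suppose step $l$ is heavy. Note that $s_j\prec s_l$, because $\tau_j\prec m^d/n^2$. Working at cut $l$, set
$$f_l=f\otimes(G\gamma_1)^{\otimes(l-j)},\qquad w=\widehat{\mathcal C}\,(G\gamma_1)^{\otimes(d-l)}\in\operatorname{range}P_l .$$
By (1), $\|Y_l^\top f_l\|\le\|Y_j^\top f\|$. Heaviness and (13) give $\|P_lf_l\|\ll\varepsilon$.

Next, $\bar{\mathcal C}=G^{1/2}\bar{\mathcal C}'$, where $\bar{\mathcal C}'$ is the empirical embedding at bandwidth $h/\sqrt2$. Heaviness and Lemma 4(a) give
$$s_l^{1/2}\|w\|\prec\|Y_l^\top w\|=\|\bar{\mathcal C}^\top w\|\le\|\bar{\mathcal C}'\|\,\|G^{1/2}w\|\prec\big(s_l\|w\|\|Gw\|\big)^{1/2}.$$
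So $\|w\|\prec\|Gw\|\le\|G\widehat{\mathcal C}\|_\bullet\lesssim1$, and $|\langle w,f_l\rangle|\ll\varepsilon$. On the other hand,
$$\langle w,f_l\rangle\ge\big\langle G^2p,\ 1_A\otimes\gamma_1^{\otimes(d-j)}\big\rangle-\eta\ge\varepsilon n^{-o(1)}.$$
This is a contradiction.

*Light steps retain too much noise.* All steps are now light. By Lemma 4(f), each $Y_l$ is negligibly close to an operator of rank $\prec\min(m^l,m^{d-l})$. Its own rank is at most $n$. Since $s_l\min(m^l,m^{d-l},n)\le3m^d/n$, every step discards squared Frobenius norm $\ll m^d/n$. Hence $\|\widehat{\mathcal C}-\bar{\mathcal C}\|_\bullet^2\ll m^d/n$.

The functions $G\phi(X^i)$ are nonnegative, so $\|G\bar{\mathcal C}\|_\bullet^2\gtrsim m^d/n$. Therefore $\|G\widehat{\mathcal C}\|_\bullet^2\gtrsim m^d/n$. This tends to infinity, because $n\prec m^{d-1}$, and that contradicts $\eta\ll1$. ∎

**Proof of Theorem 1** For (2), take $D=d+1$. Cut 1 is intact, so $m\ll n$ by Lemma 10. By Lemma 6, $\tau_1\ge n^{-2/D}\gg\eta$. Lemma 8 then shows that the $(r_1+1)$-th eigenvalue of $M_1$ is $\ll1$. Since $r_1\le n^{1/D}\ll m$, $\|M_1\|\lesssim1$ and $\operatorname{tr}M_1=m$, we get $\operatorname{tr}M_1^2\ll m$. But $\operatorname{tr}M_1^2=\mathbb E\,k(X_1^1,X_1^2)^2\gtrsim m$, a contradiction.

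For (3), take $D=J+3$. If $j\le J-2$, then $d-j\ge D-2$, so $\tau_j\ge n^{-2/D}$. If $j\ge J-1=D-4$, then $\nu_j\ge n^{-2/D}$. Thus the hypothesis on $\eta$ in Lemma 8 holds for every $j<J$, and $\eta\ll\nu_J$.

Start at cut 1. At each intact cut $j\le J$, Lemma 10 gives $m^j\ll n$. If $j<J$, Lemma 8 makes the next cut intact. So cut $J$ is intact and $m^J\ll n$, which contradicts Lemma 9. ∎
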